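# Stable Set Inequalities of Chvátal Rank Two Can Need Polynomially Many Rounds of Mod-k Cuts with Bounded k

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper bounds what mod-$k$ cuts can achieve for the maximum stable set problem when they are separated exactly and iterated, starting from the clique relaxation. For all integers $K\ge2$ and $R\ge1$, we construct a graph with $n=O(R^7\log K)$ nodes on which two rounds of Chvátal–Gomory cuts give the stability number, while $R$ rounds of all mod-$k$ cuts with $k\le K$ leave an additive gap of at least one. With cuts of this depth, a Branch & Cut tree that branches on variables needs $2^R$ leaves. For fixed $K$, this is a lower bound of $\Omega(n^{1/7})$ rounds. On a second family of graphs, one Chvátal–Gomory round suffices, and for fixed $K$ the mod-$k$ cuts need $\Omega(\log^2 n)$ rounds.

**Keywords** maximum stable set problem · mod-$k$ cuts · Chvátal rank · Branch and Cut · lower bound

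## 1 Introduction

This paper proves lower bounds for a class of cutting planes used in stable set solvers. Let $G=(V,E)$ be a graph with $n$ nodes. A set of pairwise non-adjacent nodes is *stable*, and $\alpha(G)$ denotes the largest size of such a set. We write $x(W)=\sum_{v\in W}x_v$. The *clique system*

$$x\ge0,\qquad x(Q)\le1\quad\text{for all cliques }Q\text{ of }G$$

defines the clique relaxation. A cutting-plane algorithm strengthens it until the maximum of $x(V)$ drops below $\alpha(G)+1$.

Mod-$k$ cuts are the Chvátal–Gomory cuts whose multipliers have denominator $k$ (Caprara and Fischetti 1996; Caprara et al. 2000). Rebennack et al. (2011) brought them to the stable set problem. Their solver separates maximally violated cuts for $k\in\{2,3,5,7\}$, and their experiments show little benefit. One could strengthen this routine by separating exactly, by admitting more moduli, and by running more rounds. We ask how close this comes to general Chvátal–Gomory cuts.

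Two known results suggest that a small modulus costs little. Iterated mod-2 cuts reach the integer hull of any integral system that contains bounds on its variables (Gentile et al. 2006). Moreover, division by two simulates general cutting-plane proofs with a polynomial increase in size (Buss and Clote 1996). In the other direction, a row $Mx\ge1$ needs about $\log M$ rounds of mod-2 cuts, but this relies on a large coefficient. Brugger and Schulz (2021) show that it is $\mathcal{NP}$-hard to decide whether the mod-2 closure equals the Chvátal closure. De Rezende et al. (2020) separate large from small coefficients in a trade-off between length and space.

Lower bounds on the Chvátal rank also apply to mod-$k$ cuts. This rank can be linear for the clique relaxation (Chvátal et al. 1989), and its worst case in the 0/1 cube is quadratic (Rothvoß and Sanità 2017; Del Pia 2026). Such bounds do not distinguish the two classes of cuts. We know of no published superlogarithmic lower bound on the number of mod-$k$ rounds for an inequality of constant Chvátal rank over a system with 0/1 coefficients.

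We give two such bounds, both for the inequality $x(V)\le\alpha(G)$ over the clique system. Let the moduli be at most a fixed $K$. At Chvátal rank two, $\Omega(n^{1/7})$ rounds can be necessary, and variable branching compensates for the missing rounds only with a tree of size $2^{\Omega(n^{1/7})}$. The bound on the rounds remains polynomial for moduli up to $2^{n^{1-\eta}}$, for any fixed $\eta>0$. At Chvátal rank one, $\Omega(\log^2n)$ rounds can be necessary for fixed $K$.

Section 2 defines the cuts and the method of proof. Section 3 treats rank two and Branch & Cut trees, and Section 4 treats rank one. Section 5 contains the conclusions.

## 2 Mod-k Cuts

In this section, we fix the model and give a criterion for a point to survive many rounds. Logarithms are to base two unless a base is shown.

### 2.1 Rounds and Trees

If $c$ and $\beta$ are integral and $c^\top x<\beta+1$ holds on a polytope, then $c^\top x\le\beta$ is a *Chvátal–Gomory cut*. A Chvátal–Gomory round adds all such cuts. The *Chvátal rank* of an inequality is the number of rounds needed to make it valid.

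Let $Ax\le b$ be an integral system, and let $\mu\ge0$ be an integral vector with $\mu^\top A\equiv0\pmod k$. Then

$$(\mu^\top A/k)\,x\le\lfloor\mu^\top b/k\rfloor$$

is a *mod-$k$ cut*. A *$K$-round* adds all these cuts for all $2\le k\le K$ and keeps all old rows. We use only one property: if a $K$-round adds $c^\top x\le\beta$, then $c^\top x\le\beta+1-1/K$ was valid before the round.

A *$(K,R)$-tree* for $G$ is a finite tree of subproblems with branchings $x_v=0$ or $x_v=1$. At each leaf, we apply $R$ $K$-rounds to the clique system together with the branching equations. The result must contain no point with $x(V)\ge\alpha(G)+1$. This covers cuts inherited from ancestors, provided that cuts are nested to a total depth of at most $R$.

### 2.2 Protected Points

We adapt the protection argument of Chvátal et al. (1989); see also Buresh-Oppenheim et al. (2006). Throughout the paper, $\kappa:=2K$.

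**Definition 1** Subsets $X_0,\dots,X_R$ of a polytope form a *chain* if, for every $d<R$, every $x\in X_d$ and every integral $c$, there is an $x'\in X_{d+1}$ with

$$c^\top x'>\lceil c^\top x\rceil-1/\kappa. \tag{1}$$

We verify (1) either by gaining almost one unit or by shrinking a non-positive value. Indeed,

$$s+1-1/\kappa>\lceil s\rceil-1/\kappa\ \text{ for all } s,\qquad s/\kappa>\lceil s\rceil-1/\kappa\ \text{ for } s\le0. \tag{2}$$

Our graphs consist of two disjoint copies of one graph, so that the gap survives rounding down the bound. We therefore state the criterion for a product.

**Lemma 1** *Let an integral system define $P^1\times P^2$, and let $X^i_0,\dots,X^i_R$ be a chain in $P^i$ for $i=1,2$. Then every point of $X^1_0\times X^2_0$ survives $R$ $K$-rounds.*

*Proof* Put $X_d=X^1_d\times X^2_d$. Let $d<R$, let $x\in X_d$, and let $c$ be integral. Adding (1) for the two factors gives an $x'\in X_{d+1}$ with $c^\top x'>\lceil c^\top x\rceil-1/K$.

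We show by induction on $r$ that $X_d$ survives $r$ rounds whenever $d+r\le R$. Let $d+r+1\le R$, and let round $r+1$ add $c^\top x\le\beta$. The point $x'$ survives $r$ rounds, so $c^\top x'\le\beta+1-1/K$. Hence $\lceil c^\top x\rceil<\beta+1$, and $x$ satisfies the cut. ∎

## 3 Inequalities of Rank Two

This section proves our main result.

**Theorem 1** *For all integers $K\ge2$ and $R\ge1$, there is a graph $G$ with $O(R^7\log K)$ nodes whose clique system has the following properties.*

1. *The inequality $x(V)\le\alpha(G)$ has Chvátal rank at most two.*
2. *A point with $x(V)\ge\alpha(G)+1$ survives $R$ $K$-rounds.*
3. *Every $(K,R)$-tree has at least $2^R$ leaves.*

The graph encodes integer quantities $Z_0,\dots,Z_m$ with

$$Z_j\le2Z_{j-1}\quad(1\le j\le m),\qquad Z_m\ge1. \tag{3}$$

The first Chvátal–Gomory round derives (3), and the second turns $Z_0\ge2^{-m}$ into $Z_0\ge1$. We show that small moduli make slow progress on (3), and then that the encoding offers them no shortcut.

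### 3.1 The Graph

We use the parameters

$$L=\lceil\log_{3/2}\kappa\rceil,\quad m=3RL,\quad \Gamma=101R,\quad N=500R,\quad T=8N,\quad p=4T\Gamma .$$

For $0\le j\le m$, *block* $j$ consists of $2N$ variables $y_{j,l}$. They have the literals $y_{j,l}$ and $\bar y_{j,l}=1-y_{j,l}$. With $Z_j=\sum_l y_{j,l}-N$, each constraint of (3) says that the literals in a list $\Lambda_j$ sum to at most $B_j$:

- For $1\le j\le m$, the list $\Lambda_j$ contains every $y_{j,l}$ once and every $\bar y_{j-1,l}$ twice, and $B_j=3N$.
- The list $\Lambda_{m+1}$ contains every $\bar y_{m,l}$ once, and $B_{m+1}=N-1$.

The graph $G_1=(V_1,E_1)$ has a node for each literal that occurs in a list, so there are no nodes $y_{0,l}$. Complementary literals are adjacent.

Each constraint gets a pigeonhole *gadget*. We drop the index $j$ when the gadget is clear. Each entry of $\Lambda$ has $p$ *pigeons*, and there are $M=pB+p-1$ *holes*. A pigeon $i$ has a node $(i,h)$ for every hole $h$ and one *idle node*. These nodes form a clique $Q_i$. The idle node is also adjacent to the literal of $i$. Finally, the nodes $(i,h)$ with the same hole $h$ form a clique.

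Literal nodes lie in no triangle, and each gadget is the line graph of a bipartite graph. Hence every clique lies in a pigeon clique, a hole clique, or an edge at a literal node.

Let $G$ consist of two disjoint copies of $G_1$. A gadget has $O(R^3)$ pigeons and holes, so $G$ has $O(R^7\log K)$ nodes. Let $q$ be the number of pigeons plus the number of complementary pairs in $G_1$. Part 1 of the theorem follows from the next lemma.

**Lemma 2** *We have $\alpha(G_1)=q+N-1$, and $x(V_1)\le q+N-1$ has Chvátal rank at most two.*

*Proof* Choose 0/1 values with $Z_j=1$ for all $j$. Take the true literals, put their pigeons into distinct holes, and take the idle nodes of the other pigeons. This is a stable set of size $q+N-1$.

Now let $x$ satisfy the clique system. Put $\delta_j=\sum_i(1-x(Q_i))\ge0$, summed over the pigeons of gadget $j$. Let $x(\Lambda_j)$ be the sum of $x$ over the list. Adding the hole cliques and the edges between idle nodes and literals gives $p\,x(\Lambda_j)-\delta_j\le M_j$. Thus $x(\Lambda_j)-\delta_j\le M_j/p<B_j+1$, and the first round yields

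$$x(\Lambda_j)-\delta_j\le B_j .$$

Put $Z_j=N-\sum_l x(\bar y_{j,l})$. For $j\ge1$, let $\varepsilon_j\ge0$ be the total slack of the edges $y_{j,l}\bar y_{j,l}$. The cuts read $2Z_{j-1}\ge Z_j-\varepsilon_j-\delta_j$ and $Z_m\ge1-\delta_{m+1}$. If $s$ is the sum of all $\delta_j$ and $\varepsilon_j$, they imply $Z_0\ge2^{-m}-s$. Therefore

$$x(V_1)=q-s+N-Z_0\le q+N-2^{-m},$$

and the second round gives the claim. ∎

### 3.2 Profiles

We first consider (3) on its own. For $0\le d\le R$, let $F_d$ be the set of vectors $Z$ of the form

$$Z_j=u_j\min\{1,(3/2)^{j-J}\}\qquad(0\le j\le m),$$

where $u_j$ and $J$ are integers with $|u_j-7R|\le d$ and $0\le J\le(2R+d)L$. We call these vectors *profiles*. Since $u_j/u_{j-1}\le4/3$ and $J\le m$, every profile satisfies (3) and $0\le Z_j\le8R$.

The profile $Z^*\in F_0$ with $J=2RL$ has $Z^*_0\le7R\cdot16^{-R}<1/2$.

**Lemma 3** *The sets $F_0,\dots,F_R$ form a chain.*

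*Proof* Let $Z\in F_d$ with $d<R$, and let $\gamma$ be integral. If $\gamma=0$, keep $Z$. Otherwise let $I$ be the largest index with $\gamma_I\ne0$.

*Case 1: $I\ge J$.* Changing $u_I$ by the sign of $\gamma_I$ increases $\gamma^\top Z$ by at least one.

*Case 2: $I<J$ and $\gamma^\top Z\ge0$.* Replace $J$ by $I$. This multiplies $Z_0,\dots,Z_I$ by a common factor greater than one, so $\gamma^\top Z$ does not decrease. Then proceed as in Case 1.

*Case 3: $I<J$ and $\gamma^\top Z<0$.* Replace $J$ by $J+L$. This multiplies $\gamma^\top Z$ by $(2/3)^L\le1/\kappa$.

In each case the new profile lies in $F_{d+1}$, and (2) applies. ∎

### 3.3 States

Next, we turn profiles into points of the clique relaxation of $G_1$.

**Definition 2** A *state* $\sigma$ consists of the following data.

1. Some variables are *fixed* to 0 or 1, and the others are *free*.
2. Each gadget has a set $U$ of *open* holes, and its other holes are *closed*.
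3. Each pigeon $i$ has a set $A_i$ of holes. If $i$ is *seated*, then $A_i$ is a single closed hole used by no other pigeon. If $i$ is *unseated*, then $A_i\subseteq U$ and $|U\setminus A_i|\le M/4$.
4. There are counters $t_1,\dots,t_{m+1}\ge0$, and $t_0=0$. Gadget $j$ has at most $Tt_j$ closed holes, and block $j$ has at most $t_j+t_{j+1}$ fixed variables.

Let $D_j$ be the sum of $|U\setminus A_i|$ over the unseated pigeons of gadget $j$. The *cost* of this gadget is $t_j+8D_j/M_j$. The cost of $\sigma$ is the largest cost of a gadget, and it must be at most $\Gamma$.

For a state $\sigma$ and a profile $Z$, give all free variables of block $j$ the common value that makes the block sum equal to $N+Z_j$. At most $202R$ variables of a block are fixed, so this value lies in $[1/3,2/3]$. Write $\ell_\lambda$ and $\ell_i$ for the value of the literal of an entry $\lambda$ or a pigeon $i$.

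The point $x(\sigma,Z)$ gives each literal node its value. It gives $1-\ell_i$ to the idle node of $i$, it gives $\ell_i/|A_i|$ to $(i,h)$ for $h\in A_i$, and it is zero elsewhere. Its coordinates sum to

$$q+N-Z_0=\alpha(G_1)+1-Z_0. \tag{4}$$

In each gadget, $|U|\ge M-T\Gamma=M-p/4$. Hence unseated pigeons have $|A_i|\ge M/2$. Together with $\sum_\lambda\ell_\lambda\le B$, $D\le\Gamma M/8$ and $M\le4Np$, this gives

$$\sum_{\lambda\in\Lambda}\frac{p\,\ell_\lambda}{|U|}+\sum_{i\text{ unseated}}\Big(\frac1{|A_i|}-\frac1{|U|}\Big)\le\frac{pB+\Gamma/4}{|U|}\le1-\frac p{2M}\le1-\frac1T. \tag{5}$$

The left side bounds the weight of every open hole. The other clique inequalities hold by construction, so $x(\sigma,Z)$ lies in the clique relaxation.

A state *refines* $\sigma$ if it keeps the fixed variables and only shrinks the sets $A_i$. The integral coordinates of $x(\sigma,Z)$ do not depend on $Z$, and refinements preserve them.

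The next lemma closes $T$ holes at the price of fixing a single variable. The spare capacity $1/T$ in (5) lets us give one of these holes to a pigeon that prefers it.

**Lemma 4** *Let $\sigma$ have cost at most $\Gamma-1$, let $Z$ be a profile, and let $c$ be a vector. Let $S$ be a set of at most $T$ open holes of gadget $j$. For each $h\in S$, let $i(h)$ be an unseated pigeon with $h\in A_{i(h)}$. Suppose that $c_{i(h),h}$ exceeds the mean of $c_{i(h),h'}$ over $h'\in A_{i(h)}\setminus S$ by $g_h\ge0$.*

*Then one can close $S$, seat some pigeons in $S$, fix at most one variable, and raise $t_j$ by one, so that the resulting refinement $\sigma'$ satisfies*

$$c^\top x(\sigma',Z)\ge c^\top x(\sigma,Z)+\frac1{2T}\sum_{h\in S}\ell_{i(h)}\,g_h .$$

*If $|S|=T$ and all $i(h)$ are the same pigeon, then this pigeon is seated in $\sigma'$.*

*Proof* We construct $\sigma'$ at random in three steps. The symbols $\ell$, $U$ and $A_i$ refer to $\sigma$. Put $\tau=T/(T-1)$.

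*First step.* By (5), we can choose at most one of the following mutually exclusive actions with the stated probabilities.

- For an entry $\lambda$, with probability $\tau p\ell_\lambda/|U|$: make its literal true, and *select* $\lambda$.
- For an unseated pigeon $i$, with probability $\tau(1/|A_i|-1/|U|)$: if its variable is free, make its literal true with probability $\ell_i$ and false otherwise. Select the entry of $i$ if the literal is now true.

The expected value of every variable is unchanged. For the first kind of action, this holds because the free variables of a block are treated symmetrically and their sum is preserved. For the second kind, the chosen variable keeps its expectation, and the other free variables share the rest of the block sum equally.

An entry $\lambda$ is selected with a probability $\nu_\lambda$ that satisfies

$$\nu_\lambda\ge\frac{\tau p\,\ell_\lambda}{|U|}\qquad\text{and}\qquad\nu_\lambda\ge\sum_i\frac{\tau\ell_i}{|A_i|},$$

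where the sum runs over the unseated pigeons of $\lambda$.

*Second step.* Independently, reserve at most one hole of $S$, each with probability $1/T$. Suppose that $\lambda$ was selected. Give weight $\tau\ell_i/(|A_i|\nu_\lambda)$ to each pair of an unseated pigeon $i$ of $\lambda$ and an unreserved hole $h\in S\cap A_i$.

The weights at a hole sum to at most one. The weights at a pigeon sum to at most $2T/p\le1$. Since the bipartite matching polytope is integral, there is a random matching with these marginals. Seat the matched pigeons accordingly. Whether or not an entry was selected, close $S$ and remove it from the sets of all pigeons that remain unseated.

An unseated pigeon $i$ is placed in $h\in S\cap A_i$ with probability $(1-1/T)\tau\ell_i/|A_i|=\ell_i/|A_i|$, and its literal is then true. The rest of its expected mass $\ell_i$ is spread evenly over $A_i\setminus S$. Hence the expectation of the new point is $x(\sigma,Z)$.

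*Third step.* If $h$ is reserved and $i=i(h)$ is still unseated, seat it in $h$. This gains $g_h$ times the new value of its literal. Given that $h$ is reserved, the literal has expectation $\ell_i$, and $i$ was matched with probability at most $T\tau\ell_i/|A_i|\le\ell_i/2$. The conditional expected gain is therefore at least $\ell_ig_h/2$.

Some outcome attains at least the expected value. If $|S|=T$, a hole is always reserved, which proves the last statement. ∎

We can now reduce an arbitrary integral objective to an integral function of $Z$.

**Lemma 5** *Let $\sigma$ have cost at most $\Gamma-100$, let $Z$ be a profile, and let $c$ be integral. There is a refinement $\sigma'$, whose cost exceeds that of $\sigma$ by at most $100$, with one of the following properties.*

*(a) $c^\top x(\sigma',Z)\ge c^\top x(\sigma,Z)+1$.*

*(b) $c^\top x(\sigma',Z)\ge c^\top x(\sigma,Z)$, and there are integral $\beta$ and $\gamma$ with $c^\top x(\sigma',Z')=\beta+\gamma^\top Z'$ for all profiles $Z'$.*

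*Proof* None of the following steps decreases the objective. We stop with (a) as soon as the total gain reaches one. The first three steps are applied to each gadget in turn.

*First step.* Suppose that an unseated pigeon $i$ has $|U\setminus A_i|>M/8$. Apply Lemma 4 to the $T$ holes of $A_i$ with the largest coefficients $c_{i,h}$, with $i(h)=i$. This seats $i$. The counter rises by one and $D$ falls by more than $M/8$, so the cost does not rise. Repeat until all unseated pigeons have $|U\setminus A_i|\le M/8$. Closing further holes preserves this bound.

*Second step.* Start with $S=\emptyset$. Call an unseated pigeon $i$ with $\ell_i>0$ *selective* if more than $M/8$ holes of $A_i\setminus S$ fail to maximize $c_{i,h}$ on $A_i\setminus S$. While $|S|<T$ and there is a selective pigeon $i$, add one of its maximizing holes $h$ to $S$ and put $i(h)=i$.

For the final set $S$, integrality of $c$ gives $g_h\ge(M/8-T)/M\ge1/10$. Apply Lemma 4. If $|S|=T$, the gain is at least $\frac12\cdot\frac13\cdot\frac1{10}=\frac1{60}$, and we repeat this step. Otherwise no selective pigeon remains, and we go on. The step is executed at most 60 times.

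*Third step.* For one unseated pigeon with $\ell_i>0$ after another, remove the non-maximizing holes from $A_i$. There are at most $M/8$ of them, so $|U\setminus A_i|\le M/4$ still holds. Removing $r$ holes gains at least $r/(3M)$. Hence at most $3M+M/8$ removals occur, and the cost rises by at most 25.

*Fourth step.* Now $c_{i,h}$ is constant on $A_i$ for every pigeon whose literal is not fixed to 0. The objective is therefore an affine function of the free variables with integral coefficients.

Suppose that the coefficients of the free variables of some block $j$ are not all equal. Fix a variable with the largest coefficient $a^+$ to 1 and one with the smallest coefficient $a^-$ to 0, and raise $t_{j+1}$ by two. The block sum is preserved, so we may compute the gain after shifting the coefficients to have mean zero on the other free variables. Then $a^+\ge0\ge a^-$. If $v$ was the common value of the free variables, the gain is

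$$(1-v)a^+-va^-\ge(a^+-a^-)/3\ge1/3.$$

This happens at most three times. If we have not stopped, the free variables of each block $j$ end with a common integral coefficient $\gamma_j$, and (b) holds.

The cost of each gadget has risen by at most $60+25+6<100$. ∎

### 3.4 Branch & Cut Trees

It remains to combine the lemmas.

*Proof of Theorem 1* Part 1 is Lemma 2. Let $\sigma$ be a state of cost at most $R$, and put

$$X_d=\{x(\sigma',Z)\mid \sigma'\text{ refines }\sigma\text{ and has cost at most }R+100d,\ Z\in F_d\}.$$

These sets form a chain. To see this, apply Lemma 5 to a point $x\in X_d$ with profile $Z$. In case (a), inequality (1) is immediate. In case (b), Lemma 3 gives a profile $Z'\in F_{d+1}$ with

$$\beta+\gamma^\top Z'>\beta+\lceil\gamma^\top Z\rceil-1/\kappa\ge\lceil c^\top x\rceil-1/\kappa .$$

Take one state for each copy of $G_1$. Say that the pair *fits* a subproblem if its points satisfy the branching equations. Refinements preserve integral coordinates, so the two chains then satisfy these equations as well.

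If both costs are at most $R$, Lemma 1 shows that the point with profile $Z^*$ in both copies survives $R$ $K$-rounds in that subproblem. By (4), its value is at least $\alpha(G)+1$. The state with no fixed variables, no closed holes, $A_i=U$ and zero counters has cost zero. Two copies of it fit the root, which proves Part 2.

For Part 3, observe that a fractional coordinate can be set to either 0 or 1 by a refinement that raises the cost by at most one. For a literal node, an idle node, or a node of a seated pigeon, fix the variable concerned. Now let $(i,h)$ belong to an unseated pigeon. To obtain 1, make its literal true, close $h$, and seat $i$ there. To obtain 0, close another hole of $A_i$ and seat $i$ there.

Follow a $(K,R)$-tree from the root with a fitting pair. If the branching coordinate is integral, the pair fits one child. If it is fractional, we continue into both children with refined pairs. No leaf can be reached while both costs are at most $R$. Hence every path that we follow splits at least $R$ times, and there are at least $2^R$ leaves. ∎

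## 4 Inequalities of Rank One

We now show that a logarithmic number of rounds does not suffice even at Chvátal rank one. Apart from $K$, $R$ and $\kappa$, the notation of this section is independent of Section 3.

**Theorem 2** *For all integers $K\ge2$ and $R\ge1$, there is a graph $G$ with at most $K^{O(1)}2^{O(\sqrt{R\log K})}$ nodes whose clique system has the following properties. The inequality $x(V)\le\alpha(G)$ has Chvátal rank one, and a point with $x(V)\ge\alpha(G)+1$ survives $R$ $K$-rounds.*

The graph expresses that a path through a layered network reaches the last layer. The instance and the order of the bound are reminiscent of the monotone depth bound for connectivity of Karchmer and Wigderson (1990), which we do not use.

### 4.1 The Graph

Put $L=\lceil\sqrt{R/\log\kappa}\,\rceil$, $\ell=\lceil2R/L\rceil$, $\varepsilon=1/(4R)$, $z=1/(4\kappa^2)$, and

$$\Delta=2^\ell(R+2),\qquad b=256R^2\kappa^{L+2},\qquad N=8\kappa^2Rb,\qquad m=\Delta\lceil\log_\kappa N\rceil .$$

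The network has layers $0,\dots,m$ of $N$ *sites* each, and a single *source* in layer $m+1$. There is an arc from every site of layer $j$ to every site of layer $j-1$.

The graph $G_1$ has an idle node for each site in layers $1,\dots,m$, and a node for each arc that leaves a layer $j\ge2$. The idle node and the outgoing arc nodes of a site, as far as they exist, form its *site clique*. Each arc node is also adjacent to the idle node of its head. These last edges lie in no triangle. Again, $G$ consists of two disjoint copies of $G_1$. It has $O(mN^2)$ nodes, which is within the stated bound.

The $mN+1$ site cliques partition the nodes of $G_1$. Suppose that a point of the clique relaxation makes them all tight. Then all idle nodes of layer 1 have value one. By induction, so do those of layers $2,\dots,m$, and the clique of the source has weight zero. This is a contradiction, so $x(V(G_1))\le mN$ is a Chvátal–Gomory cut. A path from the source to layer 1, together with the idle nodes of all other sites, shows that $\alpha(G_1)=mN$.

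We describe points by weights $w\ge0$ on all arcs. Let $Y_s$ be the weight leaving $s$. An arc node gets its weight, and the idle node of $s$ gets $1-Y_s$. This point satisfies the clique system if

$$Y_s\le1\ \text{ for all } s,\qquad Y_{\rm source}=1,\qquad w_{st}\le Y_t\ \text{ for } t\text{ outside layer }0. \tag{6}$$

Its value is $\alpha(G_1)+1$ minus the weight leaving layer 1. The map is affine with integral coefficients, so it suffices to construct a chain of vectors $w$.

### 4.2 Marks and States

The weights will drop by a factor $\kappa$ at certain layers, called *marks*. The initial marks are $\Delta,2\Delta,\dots,m$. We allow two moves.

- A *truncation* deletes all marks that are at least some given number.
- A *split* requires more than $L$ marks. It inserts the midpoint of a longest one of the $L$ gaps between the $L+1$ highest marks.

**Lemma 6** *During the first $R$ moves, all marks are integers, and consecutive marks differ by at least $R+2$.*

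*Proof* All gaps have lengths $\Delta/2^i$. Consider the first split of a gap of length $\Delta/2^i$ with $i\ge1$. No shorter gap has existed yet, so the $L$ highest gaps all have this length. They came from at least $L/2$ splits of gaps of length $\Delta/2^{i-1}$. Thus at least $\ell L/2\ge R$ moves precede the first split of a gap of length $\Delta/2^\ell=R+2$. ∎

Let $\mu$ be the highest mark, or $0$ if there is none. Put $z_j=z\kappa^{-r}$, where $r$ is the number of marks that are at least $j$.

**Definition 3** A *state of age* $d\le R$ consists of the following data.

1. The marks arise from the initial ones by at most $d$ moves.
2. Some sites, including all of layer 0, are *live*. A vector $f\ge0$ is supported on arcs between live sites of layers $0,\dots,m$. An arc $e$ leaving layer $j$ has $f_e\le\kappa z_{j-1}/N$. If $j\le\mu$, it also has $f_e\le z_j/N$.
3. Each live site $s$ in a layer $1\le j\le m$ has a set $H_s$ of at least $(1-2d\varepsilon)N$ outgoing arcs with $f_e\ge(1-2d\varepsilon)z_j/N$.
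4. Some sites, including the source and all of layer 0, are *active*. Each active site $s$ outside layer 0 has a probability distribution $\pi_s$ on its outgoing arcs. If $s$ is *settled*, then $\pi_s$ is concentrated on one arc with an active head. Otherwise $s$ is a *tip*, and $\pi_s$ is uniform on at least $N/2$ arcs with live heads. There are at most $d+1$ tips, all in layers at least $\mu-d$.

Let $y_s$ be the sum of $f$ over the arcs leaving $s$. The vector of the state is

$$w=f+\sum_s(1-y_s)\pi_s,$$

where $s$ runs over the active sites outside layer 0.

Note that $1-2d\varepsilon\ge1/2$ and $y_s\le\kappa z=1/(4\kappa)$. By Lemma 6,

$$z_{j-1}\ge z/\kappa\quad\text{whenever layer } j\text{ contains a tip.} \tag{7}$$

To check (6), let $w_{st}>0$, where $t$ is an inactive site of layer $j-1$. Then $t$ is live, so $Y_t\ge z_{j-1}/4$. By (7), we have $w_{st}\le(\kappa+2\kappa/z)z_{j-1}/N\le z_{j-1}/4$. The other conditions of (6) are immediate.

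**Lemma 7** *Let $X_d$ be the set of vectors of states of age $d$. Then $X_0,\dots,X_R$ form a chain.*

*Proof* Take a state of age $d<R$ with vector $w$, and let $c$ be integral.

*First step: reducing the coefficients.* For a settled site $s$, let $a_s$ be the coefficient of its arc. For a tip $s$, let $E_s$ consist of $b$ arcs in the support of $\pi_s$ with the largest coefficients, and let $a_s$ be the least of these coefficients. Put $a_s=0$ for all other sites. Define $a=\sum_sa_s$ and $\hat c_{st}=c_{st}-a_s$. Then

$$c^\top w'=a+\hat c^\top w'$$

for every $w'$ in which the present settled sites and tips have outgoing weight one.

Let $g$ be the sum of $f$ and an *extra part*, which consists of the restrictions of $(1-y_s)\pi_s$ to $E_s$ for all tips $s$. Put $\xi=\hat c^\top g$. The vector $w-g$ is non-negative and is supported on arcs with $\hat c\le0$. Hence $c^\top w\le a+\xi$, and it suffices to find $w'\in X_{d+1}$ with

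$$\hat c^\top w'>\lceil\xi\rceil-1/\kappa. \tag{8}$$

Call an arc positive or negative according to the sign of $\hat c$. We will modify $g$, always acting on both of its parts, and then *complete* it by raising the outgoing weight of the active sites to one. Unless stated otherwise, a settled site uses its arc for this, and a tip uses the arcs of $E_s$ with live heads equally. These arcs have $\hat c\ge0$, so this does not decrease the value.

*Second step: reaching (8).* We distinguish two cases.

*Case 1: $\xi\le0$.* Let $q$ be the mark that a split would insert, or let $q=0$ if there are at most $L$ marks. All layers $j>q$ have $z_j\ge z\kappa^{-L}$. Call a live site $s$ in a layer $q<j\le m$ *poor* if $H_s$ contains more than $\varepsilon N$ negative arcs.

If there are at least $b/2$ poor sites, multiply $g$ by $1-\varepsilon$ on all negative arcs. This gains at least

$$\frac b2\cdot\varepsilon N\cdot\frac{\varepsilon z\kappa^{-L}}{2N}=1,$$

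and completion gives (8).

Otherwise, perform the split if $q>0$, and divide $g$ by $\kappa$ on the arcs leaving layers $j\le q$. The upper bounds on $f$ remain valid. For the arcs leaving layer $q+1$ after a split, this follows from $q+1\le\mu$ and the bound $f_e\le z_{q+1}/N$.

If the arcs leaving layers $j>q$ contribute a non-negative amount to $\xi$, the new value is at least $\xi/\kappa$. If their contribution is negative, remove the poor sites from the live sites. Then set $g$ to zero on all arcs incident with poor sites and on all negative arcs leaving layers $j>q$. The layers above $q$ now contribute at least zero, and the others contribute at least $\xi/\kappa$.

Each remaining set $H_s$ loses at most $\varepsilon N+b/2\le2\varepsilon N$ arcs. Each $E_s$ retains at least $b/2$ arcs with live heads. Completion and (2) give (8).

*Case 2: $\xi>0$.* For a site $t$, let $\beta_t$ be the sum of $\hat c_eg_e$ over its positive incoming arcs and its negative outgoing arcs. Then $\sum_t\beta_t=\xi$. Choose a site $t$ with $\beta_t>0$ in the highest possible layer $I$. This site is live.

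Delete all marks that are at least $I$, and let $\rho_j\ge1$ be the factor by which $z_j$ grows. The factors are non-increasing in $j$, and they equal $\rho_I$ for $j\le I$. Multiply $g$ on each positive arc by the factor of its head, and on every other arc by the factor of its tail.

Each arc is multiplied by at least the factor of its tail and at most that of its head. The two factors agree for arcs leaving layers up to the new highest mark. Hence all bounds on $f$ remain valid.

Each $\beta_s$ is multiplied by the factor of its layer, and $\beta_s\le0$ above layer $I$. The new value is therefore at least $\rho_I\xi\ge\xi$, and $\beta_t$ stays positive. By (7), the extra part grows by a factor of at most $\kappa$. Thus every arc now has $g_e\le3\kappa/N$, and the weight of $g$ leaving any site is at most $\kappa z+2\kappa b/N\le1/(2\kappa)$.

Let $C\ge1$ be the sum of $\hat c$ over the positive arcs into $t$ that carry weight. Make their tails active, and complete these tails along their arcs to $t$. This gains at least $C(1-1/(2\kappa))$.

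If $t$ is inactive, make it a new tip with the uniform distribution on $H_t$. Since now $z_I=z$, this adds at most $2/N\le4g_e/z$ to each $e\in H_t$. As $\beta_t>0$, the negative arcs leaving $t$ contribute more than $-3\kappa C/N$ to $\hat c^\top g$. The loss is therefore at most $12\kappa C/(zN)\le C/(2\kappa)$.

After completing the other active sites, the value is at least $\xi+1-1/\kappa$. By (2), this gives (8).

*Third step: replacing the old tips.* The modified $f$ is kept. For an old tip $s$, write its extra part plus its completion as $(1-y_s)\pi_s$. An inactive head $t$ in the support of this new $\pi_s$ is live. Its arc carries at most $2\kappa/N+2/b\le3/b$ of this weight, so its probability $p_t$ is at most $4/b$.

Treat the old tips $s$ one after another. For each inactive head $t$, subtract from $f$ the total amount

$$\theta_t=\frac{p_t(1-y_t)}{1-p_t}\le\frac8b,$$

spread evenly over $H_t$. Then draw an arc from $\pi_s$ and settle $s$ on it. If its head $t$ is inactive, make $t$ a new tip with the uniform distribution on $H_t$. With the old value of $y_t$, we have $p_t(1-y_t+\theta_t)=\theta_t$. The expected vector is thus unchanged, and some outcome still satisfies (8).

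There are at most $R$ old tips. An arc leaving layer $j$ therefore loses at most $16R/(bN)\le\varepsilon z/(\kappa N)$ in this step, which is at most $\varepsilon z_j/N$ by (7). Together with the possible factor $1-\varepsilon$ in Case 1, this respects the lower bounds for age $d+1$.

Each old tip is replaced by at most one tip in the next layer. Case 2 adds at most one more tip, above the highest mark. Since $\mu$ has not increased, we have a state of age $d+1$. ∎

*Proof of Theorem 2* Take the initial marks and let all sites be live. Put $f_e=z_j/N$ on all arcs leaving a layer $1\le j\le m$. Let the source be a tip with the uniform distribution, and let no other site outside layer 0 be active. This is a state of age zero.

The weight leaving layer 1 is $Nz_1\le z<1/2$, so the point has value greater than $\alpha(G_1)+1/2$. By Lemmas 1 and 7, two copies of it survive $R$ $K$-rounds. The Chvátal–Gomory cuts of Section 4.1 for the two copies sum to $x(V)\le\alpha(G)$. ∎

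## 5 Conclusions

We compared mod-$k$ cuts with general Chvátal–Gomory cuts over the clique relaxation. For moduli up to a fixed $K$, the worst-case results for $x(V)\le\alpha(G)$ are the following:

- At Chvátal rank one, $\Omega(\log^2n)$ rounds can be necessary.
- At Chvátal rank two, $\Omega(n^{1/7})$ rounds can be necessary.
- On the graphs of the second result, Branch & Cut with these cuts and variable branching needs either cuts of depth $\Omega(n^{1/7})$ or $2^{\Omega(n^{1/7})}$ leaves.

The bounds hold for exact separation, so no better separation routine can avoid them. They cover the odd-cycle inequalities, which are mod-2 cuts. They do not cover the edge-projection cuts or the lifted local cuts of Rebennack et al. (2011), and they make no claim about benchmark graphs. We also do not claim that the exponent $1/7$ is optimal. Most nodes lie in the pigeonhole gadgets, and a sparser gadget might improve it.

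## References

M. Brugger and A. S. Schulz. On the complexity of recognizing integrality and total dual integrality of the {0,1/2}-closure. arXiv:2104.14486, 2021.

J. Buresh-Oppenheim, N. Galesi, S. Hoory, A. Magen, and T. Pitassi. Rank bounds and integrality gaps for cutting planes procedures. *Theory of Computing*, 2:65–90, 2006.

S. R. Buss and P. Clote. Cutting planes, connectivity, and threshold logic. *Archive for Mathematical Logic*, 35:33–62, 1996.

A. Caprara and M. Fischetti. {0,1/2}-Chvátal–Gomory cuts. *Mathematical Programming*, 74:221–235, 1996.

A. Caprara, M. Fischetti, and A. N. Letchford. On the separation of maximally violated mod-k cuts. *Mathematical Programming*, 87:37–56, 2000.

V. Chvátal, W. Cook, and M. Hartmann. On cutting-plane proofs in combinatorial optimization. *Linear Algebra and its Applications*, 114/115:455–499, 1989.

A. Del Pia. A quadratic upper bound on the Chvátal rank of polytopes in the 0/1-cube. arXiv:2609.32210, 2026.

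S. F. de Rezende, O. Meir, J. Nordström, T. Pitassi, R. Robere, and M. Vinyals. Lifting with simple gadgets and applications to circuit and proof complexity. arXiv:2001.02144, 2020.

C. Gentile, P. Ventura, and R. Weismantel. Mod-2 cuts generation yields the convex hull of bounded integer feasible sets. *SIAM Journal on Discrete Mathematics*, 20:913–919, 2006.

M. Karchmer and A. Wigderson. Monotone circuits for connectivity require super-logarithmic depth. *SIAM Journal on Discrete Mathematics*, 3:255–265, 1990.

S. Rebennack, M. Oswald, D. O. Theis, H. Seitz, G. Reinelt, and P. M. Pardalos. A Branch and Cut solver for the maximum stable set problem. *Journal of Combinatorial Optimization*, 21:434–457, 2011.

T. Rothvoß and L. Sanità. 0/1 polytopes with quadratic Chvátal rank. *Operations Research*, 65:212–220, 2017.
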